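# ENTROPY NUMBERS AND OPTIMAL DETERMINISTIC RATES FOR MINIMUM-NORM SOLUTIONS OF PSEUDOMONOTONE VARIATIONAL INEQUALITIES WITH AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all power rates at which deterministic methods can approach the minimum-norm solution of a pseudomonotone variational inequality on a given bounded closed convex set in a Hilbert space. The operator is Lipschitz continuous and satisfies an error bound with a fixed, sufficiently large condition number. Only operator evaluations are counted. After $N$ evaluations, the error $O(N^{-1/2})$ is attainable on every set. For $\beta>1/2$, the error $O(N^{-\beta})$ is attainable if and only if the entropy numbers of the set are $O(n^{1/2-2\beta})$. No logarithmic factor is lost and no symmetry is assumed. The Hilbert cube lies at the threshold and has the same rate as an infinite-dimensional ball. The results extend to Hölder continuous operators with an error bound of the same exponent. For monotone operators with any concave modulus of continuity and no error bound, we obtain the exact order of the optimal gap on every set whose entropy numbers have order $n^{-\alpha}$ with $\alpha>1/2$.

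2020 *Mathematics Subject Classification.* Primary: 47J20, 90C60; Secondary: 47J25, 41A46, 52A23.

*Key words and phrases.* Variational inequality, minimum-norm solution, pseudomonotone mapping, oracle complexity, entropy numbers.

## 1. Introduction and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space with closed unit ball $B$, and $\mathcal C\subset\mathcal H$ is nonempty, bounded, closed, and convex. We write $Proj_{\mathcal C}$ for the metric projection and $\mathcal N_{\mathcal C}(x)$ for the normal cone at $x\in\mathcal C$. An operator $Q:\mathcal H\to\mathcal H$ is called:

1. *$(L,\nu)$-Hölder continuous*, with $L>0$ and $0<\nu\le1$, if $\|Qx-Qy\|\le L\|x-y\|^\nu$ for all $x,y$;
2. *monotone* if $\langle Qx-Qy,x-y\rangle\ge0$ for all $x,y$;
3. *pseudomonotone* if $\langle Qx,y-x\rangle\ge0$ always implies $\langle Qy,y-x\rangle\ge0$.

We study the problem
$$\text{find } z\in\mathcal C \text{ with } \langle Qz,x-z\rangle\ge0\quad\text{for all }x\in\mathcal C. \tag{VIP}$$
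If $Q$ is continuous and pseudomonotone, the solution set $S$ is closed and convex [6]. If $S\ne\emptyset$, its element $x^\dagger$ of least norm satisfies
$$\langle x^\dagger,z-x^\dagger\rangle\ge0\quad\text{for all }z\in S. \tag{1.1}$$

The extragradient method of Korpelevich [10] and its single-projection variants [5, 9] have many strongly convergent modifications, including some for non-Lipschitz operators [4, 26]. Tan and Li [25] proposed four adaptive methods that converge in norm to $x^\dagger$. Their first one has the form
$$v_n=(1-\theta_n)\big(x_n+\rho_n(x_n-x_{n-1})\big),\quad d_n=Proj_{\mathcal C}(v_n-\chi_nQv_n),\quad x_{n+1}=Proj_{T_n}(v_n-\phi\chi_nQd_n),$$
where $T_n$ is a half-space. Their theorems give no rate. Instead, they compare speeds numerically on two very different feasible sets: a ball of $L^2([0,1])$, and truncations of the Hilbert cube $\{x\in\ell^2:|x_i|\le1/i\}$. This raises the following question.

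> On a given feasible set, how fast can any method converge to $x^\dagger$, and which property of the set decides the answer?

Classical bounds see $\mathcal C$ only through its radius or dimension [17, 19]. Finer geometry has recently been exploited for function values in convex minimization. Bullins, Guzmán, Martínez-Rubio, and Molina [3] bound the error through the sequential fat-shattering dimension. For Lipschitz objectives they obtain rates down to $1/N$, up to logarithms, for example on Sobolev balls $H^s([0,1]^m)$ with $s\le m/2$. Methods based on deep cuts are given in [11, 13] for $\ell_p$ balls. These results do not give the distance to a selected solution. We shall see that, for this distance, a polynomial gain begins only beyond the range just mentioned.

Our answer uses the *entropy numbers*
$$e_n(\mathcal D)=\inf\{t>0:\ \mathcal D\text{ is covered by }2^n\text{ closed balls of radius }t\text{ centered in }\mathcal D\},\qquad n\ge1.$$
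Consider Lipschitz pseudomonotone operators satisfying an error bound [21] with a fixed, sufficiently large condition number. Let $D_N$ be the least worst-case distance to $x^\dagger$ that a deterministic method achieves with $N$ evaluations. We prove that $D_N=O(N^{-1/2})$ on every set and that, for each $\beta>1/2$,
$$D_N=O(N^{-\beta})\iff e_n(\mathcal C)=O(n^{1/2-2\beta}). \tag{1.2}$$
The full statement is Theorem 2.11. The upper bound comes from cutting a log-concave measure through its centroid. For the lower bound, we extract a cube from the entropy of $\mathcal C$ and use it to hide one constraint that moves $x^\dagger$.

We now collect the tools. The notation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded above and away from zero. Greedy selection shows that
$$e_n(\mathcal D)>t\ \Longrightarrow\ \mathcal D\text{ contains }2^n+1\text{ points at mutual distances greater than }t. \tag{1.3}$$
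Let $K$ be a nonempty bounded subset of an $m$-dimensional Euclidean space $V$, and let $Z$ be a standard Gaussian vector in $V$. The *Gaussian width* of $K$ is $w(K)=\mathbb E\sup_{x\in K}\langle x,Z\rangle$. Its *Wills functional* is
$$W(K)=(2\pi)^{-m/2}\int_V\exp\big(-\tfrac12\operatorname{dist}(y,K)^2\big)\,dy=\mathbb E\exp\sup_{x\in K}\big(\langle x,Z\rangle-\tfrac12\|x\|^2\big).$$
Neither quantity changes when $K$ is translated or $V$ is enlarged.

**Lemma 1.1.**

1. (Grünbaum's inequality; see [12].) *A closed half-space containing the centroid of a log-concave probability density has probability at least $1/\mathrm e$.*
2. (Šidák [23].) *For unit vectors $g_1,\dots,g_T\in V$, we have $\mathbb P(|\langle g_i,Z\rangle|\le1\text{ for all }i)\ge\prod_i\mathbb P(|\langle g_i,Z\rangle|\le1)\ge0.68^T$.*

**Lemma 1.2** (see [27, Chapters 7, 8, 11] and [14, 16]). *The following hold with absolute constants $c_0,C_0>0$.*

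1. (Dudley.) *$w(K)\le C_0\int_0^{\operatorname{diam}K}\sqrt{\log\operatorname{cov}(K,t)}\,dt$, where $\operatorname{cov}(K,t)$ is the least number of balls of radius $t$ covering $K$.*
2. (Sudakov and the Gaussian maximal inequality.) *If $K$ is the convex hull of $M\ge2$ points at mutual distances in $[t,t']$, then $c_0t\sqrt{\log M}\le w(K)\le t'\sqrt{2\log M}$.*
3. (Dvoretzky–Milman.) *If $K$ is compact and convex and $1\le l\le c_0(w(K)/\operatorname{diam}K)^2$, then some $l$-dimensional orthogonal projection of $K$ contains an $l$-dimensional ball of radius $c_0w(K)/\sqrt m$.*
4. (McMullen.) *$\log W(K)\le w(K)$.*

The functional $W$ is subadditive under unions. Hence, as in Mourtada [16], if $K$ is a union of $M$ sets of Gaussian width at most $b$, then
$$\log W(K/r)\le\log M+b/r\qquad(r>0). \tag{1.4}$$

## 2. Main results

Put $R=\sup_{x\in\mathcal C}\|x\|$ and $\operatorname{res}(x)=\operatorname{dist}(0,Qx+\mathcal N_{\mathcal C}(x))$. We use the following conditions.

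**(C1)** The set $\mathcal C$ is bounded, closed, convex, and not contained in a line. We fix a disc $y_0+4\delta(B\cap\Pi)\subset\mathcal C$, where $\delta>0$ and $\Pi$ is a two-dimensional subspace, and we put $\kappa_0=64(R/\delta)^4$.

**(C2)** The operator $Q$ is pseudomonotone and $(L,\nu)$-Hölder continuous, and $S\neq\emptyset$.

**(C3)** $L\operatorname{dist}(x,S)^\nu\le\kappa\operatorname{res}(x)$ for all $x\in\mathcal C$.

We call $\kappa$ the condition number. Since $\|x-Proj_{\mathcal C}(x-Qx)\|\le\operatorname{res}(x)$, the usual error bound for the natural residual implies (C3) with $\nu=1$. The disc is needed only for lower bounds.

A *method with $N$ evaluations* knows $\mathcal C$ and the parameters of the operator class. It evaluates $Q$ at no more than $N$ points of $\mathcal H$ and returns a point $\hat x$. Each of these points is an arbitrary deterministic function of the earlier answers. Define
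$$D_N=\inf_{\text{methods}}\ \sup_{Q\text{ satisfying (C2), (C3)}}\|\hat x-x^\dagger\|.$$
By scaling, $D_N$ does not depend on $L$.

### 2.1. Two methods for minimum-norm solutions

Both methods rest on a trust-region form of the projection and contraction step [9, 26]. To *test $x\in\mathcal C$ at scale $r>0$*, choose a minimizer $d$ of $\langle Qx,\cdot\rangle$ over $\mathcal C\cap(x+rB)$. Since $x$ is interior to the ball, there is a multiplier $\lambda\ge0$ such that
$$\lambda(x-d)-Qx\in\mathcal N_{\mathcal C}(d),\qquad\lambda(\|x-d\|-r)=0.$$
Put
$$u=Qd-Qx+\lambda(x-d)\in Qd+\mathcal N_{\mathcal C}(d). \tag{2.1}$$
The point $x$ is *rejected* if $\lambda r>2\|Qd-Qx\|$, and *accepted* otherwise. A test costs two evaluations and uses none of $L,\nu,\kappa$. For the analysis, set $\tau=1+(3\kappa)^{1/\nu}$.

**Lemma 2.1.**

1. *If $x$ is rejected, then $u\ne0$ and $g=u/\|u\|$ satisfies $\langle g,x-d\rangle\ge r/3$. If $Q$ is also pseudomonotone, then $\langle g,x-z\rangle\ge r/3$ for all $z\in S$.*
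2. *If $x$ is accepted, then $\|u\|\le3\|Qd-Qx\|$. If (C2) and (C3) also hold, then $\operatorname{dist}(x,S)\le\tau r$.*

*Proof.* In the first case $\lambda>0$, so $\|x-d\|=r$. Thus $\langle u,x-d\rangle\ge\lambda r^2/2$ and $\|u\|\le3\lambda r/2$. For $z\in S$, (2.1) and pseudomonotonicity give $\langle u,d-z\rangle\ge\langle Qd,d-z\rangle\ge0$. This proves (1).

In the second case $\|u\|\le\|Qd-Qx\|+\lambda r\le3\|Qd-Qx\|$. Under (C2) this gives $\operatorname{res}(d)\le3Lr^\nu$. Then (C3) gives $\operatorname{dist}(d,S)\le(3\kappa)^{1/\nu}r$, and $\|x-d\|\le r$. □

The first method supplies the baseline rate. It adapts the outer approximation idea of [1, 24].

---
**Algorithm 2.1**

**Initialization:** Put $\Omega_0=\mathcal C$ and $r_0=R$.

**Iterative Steps:** For $n=0,1,\dots$:

**Step 1.** Compute $x_n=Proj_{\Omega_n}(0)$ and test it at scale $r_n$.

**Step 2.** If $x_n$ is rejected, with unit vector $g_n$, put $\Omega_{n+1}=\{z\in\Omega_n:\langle g_n,x_n-z\rangle\ge r_n/3\}$ and $r_{n+1}=r_n$. Otherwise put $\Omega_{n+1}=\Omega_n$ and $r_{n+1}=r_n/2$.

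---

**Theorem 2.2.** *Under (C1)–(C3), Algorithm 2.1 satisfies $\|x_n-x^\dagger\|\le18\tau R/\sqrt n$ for all $n\ge1$.*

*Proof.* By Lemma 2.1, $S\subset\Omega_n$. The projection inequality therefore gives
$$\Delta_n:=\|x^\dagger\|^2-\|x_n\|^2\ge\|x_n-x^\dagger\|^2.$$
After a rejection, it also gives $\Delta_n-\Delta_{n+1}\ge\|x_{n+1}-x_n\|^2\ge r_n^2/9$. After an acceptance, $\|x^\dagger\|\le\|x_n\|+\tau r_n$, so $\Delta_{n+1}=\Delta_n\le4\tau Rr_{n+1}$. Since $\Delta_0\le R^2$, induction yields $\Delta_n\le4\tau Rr_n$ for all $n$.

Consequently, a scale $r$ is used in at most $1+36\tau R/r\le37\tau R/r$ iterations. Summing over the dyadic scales $r\ge r_n$ gives $n\le74\tau R/r_n$. Hence $\Delta_n\le296\tau^2R^2/n$. □

The second method is for compact $\mathcal C$. Fix $r>0$ and a polytope $K\subset\mathcal C$ with $\mathcal C\subset K+rB$. Given unit vectors $g_0,g_1,\dots$, we define points $v_0,v_1,\dots$ recursively. Let $V_n=\operatorname{span}(K\cup\{g_0,\dots,g_{n-1}\})$, and let $\mu_n$ be the finite measure on $V_n$ with density
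$$(2\pi r^2)^{-\dim V_n/2}\exp\Big(-\frac{\operatorname{dist}(y,K)^2}{2r^2}\Big)\prod_{i<n}\mathbf 1\{\langle g_i,y-v_i\rangle\le0\}. \tag{2.2}$$
Let $v_n$ be the centroid of $\mu_n$. This is a version of the center of gravity method [19]. Related Gaussian weights and intrinsic-volume potentials appear in [2, 20].

---
**Algorithm 2.2**

**Initialization:** Choose $r$ and $K$ as above, and put $T=\lfloor14\log W(K/r)\rfloor+1$.

**Iterative Steps:** For $n=0,\dots,T-1$:

**Step 1.** Compute $v_n$ and $x_n=Proj_{\mathcal C}(v_n)$. If $\|v_n-x_n\|\ge2r$, put $g_n=(v_n-x_n)/\|v_n-x_n\|$ and skip Step 2.

**Step 2.** Test $x_n$ at scale $12r$. If it is rejected, put $g_n=u/\|u\|$. If it is accepted, choose a unit vector $g_n$ with $\langle g_n,v_n\rangle=\|v_n\|$.

**Output:** An accepted point $\hat x$ of least norm.

---

**Lemma 2.3.** *Let $T>14\log W(K/r)$. For any unit vectors $g_0,\dots,g_{T-1}$ and any $z\in\mathcal C$, there is $n<T$ with $\langle g_n,v_n-z\rangle<2r$.*

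*Proof.* The density (2.2) is log-concave. If $V_{n+1}\ne V_n$, the same formula on $V_{n+1}$, with the first $n$ cuts, defines the product of $\mu_n$ and a centered Gaussian probability measure. This product has the same mass and centroid as $\mu_n$. By Lemma 1.1(1), each cut retains a fraction of the mass between $1/\mathrm e$ and $1-1/\mathrm e$. Thus all centroids exist, and
$$\mu_T(V_T)\le(1-1/\mathrm e)^T\,W(K/r).$$

Suppose the conclusion fails for $z$, and choose $k\in K$ with $\|k-z\|\le r$. Then $\langle g_n,v_n-k\rangle\ge r$ for all $n<T$. So every cut retains the set $\{y:|\langle g_n,y-k\rangle|\le r\text{ for all }n<T\}$. Since $\operatorname{dist}(y,K)\le\|y-k\|$, Lemma 1.1(2) gives $\mu_T(V_T)\ge0.68^T$. But $\log\big(0.68/(1-1/\mathrm e)\big)>1/14$, which contradicts the choice of $T$. □

**Theorem 2.4.** *Assume (C1)–(C3), with $\mathcal C$ compact. Algorithm 2.2 uses at most $2T$ evaluations, accepts at least one point, and satisfies $\|\hat x-x^\dagger\|^2\le32\tau Rr$.*

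*Proof.* If $g_n$ comes from Step 1, then $\langle g_n,v_n-z\rangle\ge2r$ for all $z\in\mathcal C$. If it comes from a rejection, Lemma 2.1 gives $\langle g_n,v_n-x^\dagger\rangle\ge4r-2r$. Hence the index supplied by Lemma 2.3 for $z=x^\dagger$ is an acceptance with $\|v_n\|<\|x^\dagger\|+2r$. Therefore
$$\|\hat x\|\le\|x^\dagger\|+4r,\qquad\operatorname{dist}(\hat x,S)\le12\tau r.$$
Applying (1.1) to $z=Proj_S(\hat x)$, we obtain
$$\|\hat x-x^\dagger\|^2=\|\hat x\|^2-\|x^\dagger\|^2+2\langle x^\dagger,x^\dagger-\hat x\rangle\le8Rr+24\tau Rr\le32\tau Rr.\qquad\square$$

### 2.2. A method for monotone operators without an error bound

Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing and concave. In place of (C2) and (C3), consider the following condition.

**(C4)** The operator $Q$ is monotone, and $\|Qx-Qy\|\le\omega(\|x-y\|)$ for $x\ne y$.

We now measure the error of an output $\hat x\in\mathcal C$ by $\operatorname{gap}(\hat x)=\sup_{z\in\mathcal C}\langle Qz,\hat x-z\rangle$. Let $G_N$ be the infimum of the worst-case gap under (C4), taken over methods with $N$ evaluations. The output rule below is an accuracy certificate in the sense of [18].

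---
**Algorithm 2.3**

**Initialization and Step 1:** As in Algorithm 2.2.

**Step 2.** Test $x_n$ at scale $12r$, obtaining $d_n$ and $u_n$. If $u_n=0$, return $d_n$. Otherwise put $g_n=u_n/\|u_n\|$.

**Output:** Let $I$ be the set of $n<T$ at which Step 2 was performed. Choose convex weights $(\theta_n)_{n\in I}$ minimizing $\max_{z\in\mathcal C}\sum_{n\in I}\theta_n\langle u_n,d_n-z\rangle$, and return $\hat x=\sum_{n\in I}\theta_nd_n$.

---

**Theorem 2.5.** *Assume (C1) and (C4), with $\mathcal C$ compact. Algorithm 2.3 uses at most $2T$ evaluations and satisfies $\operatorname{gap}(\hat x)\le48r\,\omega(12r)$.*

*Proof.* By monotonicity and (2.1),
$$\langle Qz,d_n-z\rangle\le\langle u_n,d_n-z\rangle\qquad(z\in\mathcal C,\ n\in I). \tag{2.3}$$
This settles the case in which some $u_n=0$. Otherwise fix $z\in\mathcal C$. The index $n$ from Lemma 2.3 belongs to $I$ and satisfies $\langle g_n,x_n-z\rangle<4r$. If $x_n$ is rejected, Lemma 2.1 gives $\langle g_n,d_n-z\rangle<0$. If it is accepted, then $\langle g_n,d_n-z\rangle\le16r$ and $\|u_n\|\le3\omega(12r)$. Thus
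$$\max_{z\in\mathcal C}\min_{n\in I}\langle u_n,d_n-z\rangle\le48r\,\omega(12r).$$
By the minimax theorem, the left side equals the minimum in the output rule. Averaging (2.3) finishes the proof. □

### 2.3. Lower bounds

We say that $\mathcal C$ *carries an $(N,s,\Lambda)$-cube*, where $s>0$, if there are orthonormal vectors $f_1,\dots,f_N\in\Pi^\perp$ and a point $k_0\in\mathcal C$ such that, for each $\sigma\in\{-1,1\}^N$, some $k_\sigma\in\mathcal C$ satisfies
$$\sigma_i\langle f_i,k_\sigma-k_0\rangle\ge s\quad(1\le i\le N),\qquad\|k_\sigma-k_0\|\le\Lambda s\sqrt N.$$
These inequalities force $\Lambda\ge1$.

We use the resisting oracle of Nemirovski and Yudin [19], relative to a base point $o$. When a method presents its $j$th point $x$, choose an unused $f_i$ that maximizes $|\langle f_i,x-o\rangle|$. Put $f'_j=\pm f_i$, with the sign for which $\langle f'_j,x-o\rangle\ge0$. Whatever is chosen later, this point satisfies
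$$\langle f'_j,x-o\rangle\ge|\langle f'_l,x-o\rangle|\qquad(l\ge j). \tag{2.4}$$
To obtain continuous monotone operators from this rule, we use the discrete Skorokhod reflection map.

**Lemma 2.6.** *For $\xi\in\mathbb R^T$, put $m_0(\xi)=0$, $m_t(\xi)=\max\{0,\xi_1,\dots,\xi_t\}$, and $p_t(\xi)=m_t(\xi)-m_{t-1}(\xi)$. Then*
$$2\langle p(\xi)-p(\xi'),\xi-\xi'\rangle\ge\|p(\xi)-p(\xi')\|^2+\big(m_T(\xi)-m_T(\xi')\big)^2.$$

*Proof.* Use primes for values at $\xi'$. We have $p_t\ge0$, $\xi_t\le m_t$, and $p_t(m_t-\xi_t)=0$, and likewise with primes. Hence $(p_t-p'_t)(\xi_t-\xi'_t)\ge(p_t-p'_t)(m_t-m'_t)$. With $b_t=m_t-m'_t$, twice the right side equals $(b_t-b_{t-1})^2+b_t^2-b_{t-1}^2$. Now sum over $t$. □

**Theorem 2.7.** *Assume (C1) and $\kappa\ge\kappa_0$. If $\mathcal C$ carries an $(N,s,\Lambda)$-cube, then*
$$D_N^2\ge\min\Big\{\frac{Rs}{32},\ \frac{\delta^2}{(48\Lambda)^2N}\Big\}.$$

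*Proof.* Rescaling the space and the operator preserves $\kappa$, so we take $R=1$ and $L=8$. Then $\delta\le1/4$. Put
$$\epsilon=\min\Big\{\sqrt{s/8},\ \frac{\delta}{24\Lambda\sqrt N}\Big\}.$$
We must show that $D_N\ge\epsilon/2$.

*Step 1: coordinates.* Choose $y_1\in y_0+2\delta(B\cap\Pi)$ with $\|Proj_\Pi(y_1+k_0)\|\ge2\delta$, and let $o=(y_1+k_0)/2$. By convexity,
$$o+\delta(B\cap\Pi)+\tfrac12(\mathcal C-k_0)\subset\mathcal C. \tag{2.5}$$
There is an orthonormal basis $q_1,q_2$ of $\Pi$ with $\langle o,q_1\rangle\ge\delta$ and $\langle o,q_2\rangle=0$. Write $h(x)=\langle o,x-o\rangle$ and $\psi(x)=\langle q_2,x-o\rangle$. Then
$$\|x\|^2-\|o\|^2=2h(x)+\|x-o\|^2\ge2h(x)+\psi(x)^2. \tag{2.6}$$

*Step 2: the operators.* Let $(f'_j)$ be any signed permutation of $(f_i)$, let $\zeta\in\{-1,1\}$, and put $T=N+3$. Define affine functions
$$\ell_1=2\epsilon\psi-6\epsilon^2,\qquad\ell_2=-2\epsilon\psi-6\epsilon^2,$$
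$$\ell_{j+2}=\langle f'_j,\cdot-o\rangle\quad(1\le j\le N),\qquad\ell_T=-\zeta\epsilon\psi-3\epsilon^2.$$
Put $\xi_t=\ell_t-h$ and $m(x)=m_T(\xi(x))$, and define
$$Ax=\sum_{t=1}^Tp_t(\xi(x))\,\nabla\xi_t,\qquad Qx=\|Ax\|^{\nu-1}Ax,$$
with $Qx=0$ when $Ax=0$.

The vectors $q_2,f'_1,\dots,f'_N$ are orthonormal and $3\epsilon\le1$. Hence $\|\sum_tb_t\nabla\ell_t\|\le\|b\|$ for every $b\in\mathbb R^T$. Also $\|\nabla h\|\le1$ and $\sum_tp_t=m$. Lemma 2.6 now gives
$$\|Ax-Ax'\|^2\le2\|p(\xi(x))-p(\xi(x'))\|^2+2\big(m(x)-m(x')\big)^2\le4\langle Ax-Ax',x-x'\rangle. \tag{2.7}$$
Thus $A$ is monotone and $4$-Lipschitz. Since $Qx$ is always a positive multiple of $Ax$, the operator $Q$ is pseudomonotone. The map $a\mapsto\|a\|^{\nu-1}a$ is $(2,\nu)$-Hölder continuous, so $Q$ is $(8,\nu)$-Hölder continuous.

*Step 3: the error bound.* The point $\bar z=o+\delta q_1$ lies in $\mathcal C$, and $\xi_t(\bar z)\le-\delta^2$ for all $t$. Since $p_t>0$ implies $\xi_t>0$,
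$$\langle Ax,x-\bar z\rangle=\sum_tp_t(\xi(x))\big(\xi_t(x)-\xi_t(\bar z)\big)\ge\delta^2m(x).$$
Moreover, $\|Ax\|\le2m(x)$. For $x\in\mathcal C$ with $m(x)>0$ and any $a\in\mathcal N_{\mathcal C}(x)$, it follows that
$$2\|Qx+a\|\ge\langle Qx+a,x-\bar z\rangle\ge(2m(x))^{\nu-1}\delta^2m(x)\ge\tfrac12\delta^2m(x)^\nu.$$
Consequently, $S=\{x\in\mathcal C:m(x)=0\}$, which contains $\bar z$, and $\operatorname{res}(x)\ge\delta^2m(x)^\nu/4$.

For $x\in\mathcal C$ and $\theta=m(x)/(m(x)+\delta^2)$, the point $(1-\theta)x+\theta\bar z$ belongs to $S$. So $\operatorname{dist}(x,S)\le2m(x)/\delta^2$, and
$$8\operatorname{dist}(x,S)^\nu\le16\delta^{-2}m(x)^\nu\le64\delta^{-4}\operatorname{res}(x).$$
Thus $Q$ satisfies (C2) and (C3).

*Step 4: the minimum-norm solution.* Choose $k=k_\sigma$ such that $\langle f'_j,k-k_0\rangle\le-s$ for all $j$. Put $y=(4\epsilon^2/s)(k-k_0)$ and $y'=y-Proj_\Pi y$. By the choice of $\epsilon$,
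$$y\in\tfrac12(\mathcal C-k_0),\qquad\max\{\|y\|,4\epsilon^2\}\le4\epsilon^2\Lambda\sqrt N\le\epsilon\delta/6.$$
Let $b=-(4\epsilon^2+\langle o,y'\rangle)/\langle o,q_1\rangle$, so that $|b|\le\epsilon/3$, and define
$$x^*=o+\zeta\epsilon q_2+bq_1+y'.$$
The vector $x^*-o-y$ lies in $\Pi$ and has norm at most $3\epsilon/2\le\delta$. Hence $x^*\in\mathcal C$ by (2.5). Also $h(x^*)=-4\epsilon^2$ and $\ell_t(x^*)\le-4\epsilon^2$ for all $t$, so $x^*\in S$.

The vector $bq_1+y'$ is orthogonal to $q_2$ and has norm at most $\epsilon/2$. Therefore
$$\|x^\dagger\|^2-\|o\|^2\le\|x^*\|^2-\|o\|^2\le-7\epsilon^2+\epsilon^2/4.$$
On the other hand, $h(x^\dagger)\ge\ell_T(x^\dagger)$, so (2.6) gives
$$\|x^\dagger\|^2-\|o\|^2\ge\big(\psi(x^\dagger)-\zeta\epsilon\big)^2-7\epsilon^2.$$
Thus $|\psi(x^\dagger)-\zeta\epsilon|\le\epsilon/2$. The minimum-norm solutions for $\zeta=1$ and $\zeta=-1$ are therefore at least $\epsilon$ apart.

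*Step 5: the sign $\zeta$ is hidden.* Run any method against the resisting oracle. At its $j$th query $x$, we have $\ell_{j+2}(x)\ge0$, and so
$$\ell_T(x)\le\tfrac12\max\{\ell_1(x),\ell_2(x)\}\le\max\{\ell_1(x),\ell_2(x),\ell_{j+2}(x)\}.$$
Together with (2.4), this shows that $p_t(\xi(x))=0$ for all $t>j+2$. The answer $Qx$ depends neither on $\zeta$ nor on the later vectors $f'_l$. After $N$ queries we have two admissible operators with identical answers, and hence the same output. For one of them the error is at least $\epsilon/2$. □

**Theorem 2.8.** *Assume (C1). If $\mathcal C$ carries an $(N+1,s,\Lambda)$-cube, then $G_N\ge s\,\omega(s)/8$.*

*Proof.* Put $T=N+1$, $r=s/2$, and $o=k_0$. For a signed permutation $(f'_t)$, define
$$\ell_t=\langle f'_t,\cdot-o\rangle,\qquad\xi_t=\ell_t-\max_j\ell_j+r,\qquad Qx=\frac{\omega(r)}{2r}\sum_tp_t(\xi(x))f'_t.$$
Write $p,p'$ for the weights at $x,x'$. Both sum to $r$, so Lemma 2.6 gives
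$$2\langle p-p',\ell(x)-\ell(x')\rangle=2\langle p-p',\xi(x)-\xi(x')\rangle\ge\|p-p'\|^2.$$
Hence $Q$ is monotone, and $\|p-p'\|\le2\min\{\|x-x'\|,r\}$. As $\omega$ is concave and nondecreasing, (C4) holds.

Use the resisting oracle, treating the output $\hat x$ as the $T$th query. By (2.4), the $j$th answer depends only on $f'_1,\dots,f'_j$, and $\ell_T(\hat x)\ge0$. The convex hull of the points $\ell(k_\sigma)$ has support function at least $s\|\cdot\|_1$, so it contains $[-s,s]^T$. Thus some $z\in\mathcal C$ has $\ell(z)=(-2r,\dots,-2r,-r)$. Then $Qz=\omega(r)f'_T/2$, and
$$\operatorname{gap}(\hat x)\ge\langle Qz,\hat x-z\rangle\ge r\omega(r)/2\ge s\omega(s)/8.\qquad\square$$

### 2.4. The entropy characterization

Let $\mathcal D\subset\mathcal C$ be convex, and let $\alpha>1/2$, $\rho>0$, and $n\ge1$. The next two lemmas assume that
$$e_k(\mathcal D)\le\rho_k:=\rho\,(n/k)^\alpha\qquad\text{for all }k\ge n. \tag{2.8}$$

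**Lemma 2.9.** *Under (2.8), for each $k\ge n$, every polytope $K\subset\mathcal D$ is a union of at most $2^k$ sets of Gaussian width at most $C_\alpha\rho_k\sqrt k$. The constant $C_\alpha$ depends only on $\alpha$.*

*Proof.* Intersect $K$ with $2^k$ balls of radius $2\rho_k$ that cover $\mathcal D$. Each piece has diameter at most $4\rho_k$. For $0<t\le4\rho_k$, (2.8) gives $\log_2\operatorname{cov}(K,t)\le2k(4\rho_k/t)^{1/\alpha}$. Apply Lemma 1.2(1) to each piece. The integral converges because $2\alpha>1$. □

The following lemma is a local counterpart, without logarithmic loss, of the relations between entropy and volumes of projections in Milman and Pisier [15]. The signed measure in its proof is the device behind Pisier's estimate of the $K$-convexity constant; see [22].

**Lemma 2.10.** *Assume (C1), (2.8), and $e_{2n}(\mathcal D)>\theta\rho$ for some $\theta>0$. There is $c=c(\alpha,\theta)\in(0,1)$ such that $\mathcal C$ carries an $(N,c\rho/\sqrt N,4/c)$-cube whenever $1\le N\le cn-2$.*

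*Proof.* By scaling, take $\rho=1$. By (1.3), $\mathcal D$ contains $2^{2n}$ points at mutual distances greater than $\theta$. One ball of radius $2$ contains $2^n$ of them. Let $K$ be the convex hull of these $2^n$ points. Cubes are invariant under translation, so we may assume $0\in K\subset4B$. Work in $V=\operatorname{span}K$. Lemma 1.2(2) gives
$$c_0\theta\sqrt{n\log2}\le w(K)\le5\sqrt n. \tag{2.9}$$
The main task is to retain half of this width in a subspace of dimension $O(n)$.

Let $X(Z)$ be the almost surely unique maximizer of $\langle\cdot,Z\rangle$ on $K$, and put $M=\mathbb E[X(Z)Z^{\mathsf T}]$. This matrix is the Hessian at $0$ of the convex function $y\mapsto\mathbb E\max_{x\in K}\langle x,y+Z\rangle$. So it is symmetric and positive semidefinite, and $\operatorname{tr}M=w(K)$.

Fix an integer $J\ge1$, to be chosen below. Let $E$ be spanned by eigenvectors for the $4^Jn$ largest eigenvalues of $M$, with $E=V$ if $\dim V\le4^Jn$. Let $P$ be the orthogonal projection onto $V\cap E^\perp$. The remaining eigenvalues are at most $w(K)/(4^Jn)$. Therefore
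$$\mathbb E\|MPZ\|^2\le\frac{w(K)^2}{4^Jn}\le25\cdot4^{-J},\qquad w(Proj_EK)\ge\mathbb E\langle X,Z-PZ\rangle=w(K)-\operatorname{tr}(MP). \tag{2.10}$$

We next bound $\operatorname{tr}(MP)$. The random vector $X'(Z)=\mathbb E[X\mid PZ]$ takes values in $K$. Its orthogonal expansion $X'=\sum_{j\ge0}H_j$ by Hermite degree satisfies $H_1=MPZ$ and $\sum_j\mathbb E\|H_j\|^2\le16$. Let $Z'$ be an independent copy of $Z$. By Mehler's formula and convexity,
$$X_t:=\sum_{j\ge0}t^jH_j=\mathbb E\big[X'(tZ+\sqrt{1-t^2}\,Z')\mid Z\big]\in K\qquad(|t|\le1).$$

Bernstein's inequality states that $|f'(0)|\le2J\max_{|t|\le1/2}|f(t)|$ for polynomials $f$ of degree at most $J$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\eta$ on $[-1/2,1/2]$, of total variation at most $2J$, with $\int f\,d\eta=f'(0)$ for all these polynomials. Its total mass is zero, so its positive and negative parts have equal mass at most $J$. Hence
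$$U:=\frac1J\int X_t\,d\eta(t)\in K-K,\qquad JU=MPZ+\sum_{j>J}\Big(\int t^j\,d\eta\Big)H_j.$$
The coefficients in the last sum have modulus at most $J2^{-J}$. Orthogonality and (2.10) now give
$$\mathbb E\|U\|^2\le41\cdot4^{-J},\qquad\operatorname{tr}(MP)=J\,\mathbb E\langle U,Z\rangle.$$

Take $k=2^Jn$. By Lemma 2.9, $K-K$ is a union of at most $4^k$ sets of width at most $2C_\alpha2^{-\alpha J}\sqrt k$. For every $r>0$, Jensen's inequality and (1.4) yield
$$\frac{\mathbb E\langle U,Z\rangle}{r}-\frac{\mathbb E\|U\|^2}{2r^2}\le\log W\Big(\frac{K-K}{r}\Big)\le2k+\frac{2C_\alpha2^{-\alpha J}\sqrt k}{r}.$$
Choosing $r=2^{-J}/\sqrt k$, we obtain
$$\operatorname{tr}(MP)\le J\big(23\cdot2^{-J/2}+2C_\alpha2^{-(\alpha-1/2)J}\big)\sqrt n.$$
The coefficient of $\sqrt n$ tends to zero as $J\to\infty$. By (2.9), we can fix $J=J(\alpha,\theta)$ so that $\operatorname{tr}(MP)\le w(K)/2$.

The set $Proj_EK$ now has width at least $w(K)/2$, diameter at most $4$, and ambient dimension at most $4^Jn$. Apply Lemma 1.2(3) and (2.9). For a suitable $c=c(\alpha,\theta)$ and any $N$ with $N+2\le cn$, there is a subspace $F\subset E$ of dimension $N+2$ such that $Proj_FK$ contains a ball of radius $c$ in $F$.

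Choose $k_0\in K$ projecting to the center of this ball, and choose orthonormal vectors $f_1,\dots,f_N\in F\cap\Pi^\perp$. For each $\sigma$ there is $k_\sigma\in K$ with $Proj_F(k_\sigma-k_0)=cN^{-1/2}\sum_i\sigma_if_i$. Since $\|k_\sigma-k_0\|\le4$, these points form the required cube. □

Call a positive sequence $\{a_n\}$ *regular* if $n^\alpha a_n$ is nonincreasing for some $\alpha>1/2$ and $q:=\inf_na_{2n}/a_n>0$. Such a sequence is bounded below by a multiple of a negative power of $n$. It changes by a bounded factor when $n$ does.

**Theorem 2.11.** *Assume (C1). Fix $\nu\in(0,1]$, $\kappa\ge\kappa_0$, and a function $\omega$ as in Section 2.2. Let $\{a_n\}$ be regular, and put $s_N=a_N/\sqrt N$. The following statements are equivalent:*

- *(a) $e_n(\mathcal C)=O(a_n)$;*
- *(b) $D_N=O(\sqrt{s_N})$;*
- *(c) $G_N=O(s_N\,\omega(s_N))$.*

*If $e_n(\mathcal C)\asymp a_n$, then $D_N\asymp\sqrt{s_N}$ and $G_N\asymp s_N\,\omega(s_N)$.*

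*Proof.* The function $\varphi(t)=t\omega(t)$ is increasing and satisfies
$$b\,\varphi(t)\le\varphi(bt)\le b^2\varphi(t)\qquad(b\ge1). \tag{2.11}$$

Suppose (a) holds, say $e_k(\mathcal C)\le Ca_k$. Then $\mathcal C$ is compact, and (2.8) holds for every $n$ with $\mathcal D=\mathcal C$ and $\rho=Ca_n$. Take $r=\rho/\sqrt n$ in Algorithms 2.2 and 2.3. Lemma 2.9 and (1.4) give $\log W(K/r)\le(1+C_\alpha)n$, so both algorithms use $O(n)$ evaluations. Theorems 2.4 and 2.5, regularity, and (2.11) give (b) and (c).

Suppose (a) fails. By (1.3), if $e_k(\mathcal C)>t$, then some polytope $\mathcal D\subset\mathcal C$ has $e_k(\mathcal D)\ge t/2$. So there are polytopes $\mathcal D_j\subset\mathcal C$ with
$$\Gamma_j:=\max_{k\ge1}\frac{e_k(\mathcal D_j)}{a_k}\longrightarrow\infty.$$
Each maximum is attained, at $k_j$ say, because the entropy numbers of a polytope decay exponentially. Since $\Gamma_j\le2R/a_{k_j}$, we have $k_j\to\infty$.

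For large $j$, put $n=\lfloor k_j/2\rfloor$ and $\rho=\Gamma_ja_n$. Then $\mathcal D_j$ satisfies (2.8), and
$$e_{2n}(\mathcal D_j)\ge\Gamma_ja_{k_j}\ge\Gamma_ja_{4n}\ge q^2\rho.$$
Apply Lemma 2.10 with $\theta=q^2/2$ and $N_j=\lfloor cn\rfloor-2$. We obtain $(N_j,t_j,4/c)$-cubes, with $c$ independent of $j$, such that $N_j\to\infty$ and
$$t_j/s_{N_j}=c\,\Gamma_j\,a_n/a_{N_j}\longrightarrow\infty.$$
Regularity also gives $Ns_N\to0$. Hence Theorem 2.7 yields $D_{N_j}^2/s_{N_j}\to\infty$. Likewise, Theorem 2.8 and (2.11) yield $G_{N_j-1}/\varphi(s_{N_j-1})\to\infty$. Thus both (b) and (c) fail.

Finally, suppose $c_1a_k\le e_k(\mathcal C)\le Ca_k$ for all $k$, where $c_1>0$. Lemma 2.10 applies for every $n$ with $\mathcal D=\mathcal C$, $\rho=Ca_n$, and $\theta=c_1q/(2C)$. Given $N$, take $n=\lceil(N+2)/c\rceil$. This gives an $(N,s,4/c)$-cube with $s\asymp s_N$, and Theorems 2.7 and 2.8 supply the matching lower bounds. □

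**Corollary 2.12.** *Assume (C1), $0<\nu\le1$, and $\kappa\ge\kappa_0$. Then $D_N=O(N^{-1/2})$, and (1.2) holds for every $\beta>1/2$. In particular, if $\alpha^*=\sup\{\alpha\ge0:e_n(\mathcal C)=O(n^{-\alpha})\}$, then*
$$\sup\{\beta:D_N=O(N^{-\beta})\}=\max\Big\{\frac12,\ \frac{2\alpha^*+1}{4}\Big\}.$$

*Proof.* Use Theorem 2.2, and Theorem 2.11 with $a_n=n^{1/2-2\beta}$. □

**Remark 2.13.** If $\mathcal C$ lies in a line, both sides of (1.2) hold, since the upper bounds do not use the disc. The upper bounds also use the assumptions on $Q$ only on $\mathcal C$, and they hold for every $\kappa$.

The operators in Theorem 2.7 depend on finitely many continuous linear functionals. They are therefore sequentially weakly continuous, as required in [25]. For $\nu=1$ they are inverse strongly monotone by (2.7). So Corollary 2.12 remains true for $\nu=1$ when the class is restricted to monotone operators.

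## 3. Examples

Throughout this section, $\kappa\ge\kappa_0$. The first two examples cover the feasible sets tested in [25].

**Example 3.1** (noncompact sets). If $\mathcal C$ is not compact, it contains a sequence converging weakly to some $x\in\mathcal C$ with $\|x_j-x\|\to b>0$. Fix $N$. By passing to a subsequence and applying the Gram–Schmidt process, we find orthonormal $f_1,\dots,f_N\in\Pi^\perp$ with $\|x_j-x-bf_j\|\le b/(2N)$ for $j\le N$. The points
$$k_0=x+\frac1{2N}\sum_{j=1}^N(x_j-x),\qquad k_\sigma=k_0+\frac1{2N}\sum_{j=1}^N\sigma_j(x_j-x)$$
belong to $\mathcal C$ and form an $(N,b/(4N),3)$-cube. Theorems 2.2 and 2.7 give $D_N\asymp N^{-1/2}$.

**Example 3.2** (the Hilbert cube). Let $\mathcal C=\{x\in\ell^2:|x_i|\le i^{-\gamma}\}$ with $\gamma>1/2$, and let $\Pi$ be the plane of the first two coordinates. The next $N$ coordinates give an $(N,(N+2)^{-\gamma},1)$-cube. For $\gamma>1$, every coordinate truncation $K$ satisfies
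$$\log W(K/r)\le\sum_{i\ge1}\log(1+i^{-\gamma}/r)=O(r^{-1/\gamma})\qquad(r\to0).$$
Theorems 2.2, 2.4, and 2.7 therefore give
$$D_N\asymp N^{-\max\{1,\gamma\}/2}.$$
The Hilbert cube, with $\gamma=1$, is the smallest member of this family on which the rate equals that of an infinite-dimensional ball.

**Example 3.3** (shape and smoothness constraints). In $L^2([0,1])$, the set of nondecreasing functions with values in $[0,1]$ has $e_n\asymp1/n$ [8]. In $L^2([0,1]^m)$, the unit ball of $H^s$ has $e_n\asymp n^{-s/m}$ [7]. Theorem 2.11 gives the following exact orders.

| Feasible set | $D_N$ | $G_N$ for $\omega(t)=t^\nu$ |
|---|---|---|
| Nondecreasing functions | $N^{-3/4}$ | $N^{-3(1+\nu)/2}$ |
| Unit ball of $H^s$, $s>m/2$ | $N^{-1/4-s/(2m)}$ | $N^{-(1+\nu)(1/2+s/m)}$ |

For Lipschitz monotone problems on the first set, the optimal gap thus has order $N^{-3}$, whereas the extragradient bound [17] has order $N^{-1}$. For Sobolev balls with $0<s\le m/2$, Corollary 2.12 shows that the exponent $1/2$ for $D_N$ cannot be improved.

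## 4. Conclusions

For deterministic methods, and under an error bound with a fixed condition number $\kappa\ge\kappa_0$, the entropy numbers of the feasible set determine every attainable power rate of convergence to the minimum-norm solution. The exponent $1/2$ is always available. It improves exactly when $e_n(\mathcal C)=O(n^{-\alpha})$ for some $\alpha>1/2$. When the entropy numbers are comparable to a regular sequence, they also determine, up to constants, both the optimal distance and the optimal gap for monotone operators with any concave modulus. The methods attaining these rates need neither the continuity constants nor the error-bound constant.

We have not bounded the arithmetic cost of computing the centroids or determined the optimal dependence on $\kappa$. Whether randomized methods can improve the rates in Theorem 2.11 is also left open.
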